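\documentclass[10pt,a4paper]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rr}{\mathrm{rr}}
\newcommand{\crr}{\mathrm{crr}}
\newcommand{\sdb}{\mathrm{sdb}}
\newcommand{\udb}{\mathrm{udb}}
\newcommand{\pb}{\mathrm{pb}_\Pi}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\ctx}{\mathsf{ctx}}
\newcommand{\myeq}{\mathsf{myequal}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\img}{\mathsf{img}}
\newcommand{\pat}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Little Blocking Suffices for\\ Bottom-Up Model Generation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocking enables bottom-up model generation to find finite models by splitting on equations between ground terms. Splitting on all pairs of terms yields a finite model whenever one exists. This paper asks how far the splits can be restricted before that property is lost. We consider fair ground derivations, with either classical range restriction or the by-need range restriction of Baumgartner and Schmidt.

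Their subterm domain blocking is shown to suffice for all clause sets. We determine its exact worst-case cost in model size, which is doubly exponential once some function symbol has two or more arguments. We then restrict blocking to terms that display a given pattern of contexts, as in $C[t]\approx C[C[t]]$. For by-need range restriction we characterize the finite sets of patterns that suffice for all signatures, and those that suffice for all unary signatures. We do the same for classical range restriction, under a coprimality assumption in the case of all signatures. In the unary case the answer involves the Burnside problem. Finally, we give a semantic condition under which equality-first depth-first search terminates. On Horn and equational clause sets it is also necessary for unrestricted blocking with classical range restriction to terminate under every fair equality-first strategy. For subterm blocking it is not necessary.
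\end{abstract}

\section{Introduction}

Bottom-up model generation (BUMG) methods apply clauses as rules until the derived atoms describe a model. With function symbols this process usually produces ever larger terms. Baumgartner and Schmidt~\cite{BS} counter this in two ways. They replace the classical range-restricting transformation $\crr$, which enumerates all ground terms, by a transformation $\rr$ that creates terms by need. They also add \emph{blocking} clauses, which cause case splits $s\approx t\lor s\not\approx t$. Unrestricted domain blocking splits on all pairs of domain terms. Subterm domain blocking does so only when $s$ is a subterm of $t$.

A narrower form of blocking offers fewer splits and identifies fewer terms, but it might miss every finite model. Call a method \emph{finitely complete} if it finds a finite model whenever there is one. In~\cite{BS} this property is asserted for unrestricted domain blocking only. The question of this paper is how far blocking can be restricted while remaining finitely complete.

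The first contribution concerns subterm domain blocking. It is finitely complete with both range-restricting transformations, and we determine exactly how large the smallest model it finds can be. For example, over one constant and one binary function symbol, a clause set with a six-element model may need $678$ elements under $\crr$ and $458\,330$ under $\rr$, and never more.

The second and main contribution concerns blocking that waits for evidence of a loop. A \emph{pattern} is a pair $\pat wu$ of words whose letters stand for contexts. It permits splits on the equations $u[t]\approx wu[t]$. Thus $\pat xx$ permits $C[t]\approx C[C[t]]$, where the same context has been applied twice. Suppose the numbers of occurrences of the letters of $w$ have greatest common divisor $1$. We prove that blocking with $\pat wu$ is finitely complete exactly in the following cases, where a word is \emph{linear} if it repeats no letter.
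\begin{center}
\begin{tabular}{lll}
 & all unary signatures & all signatures\\ \hline\hline
$\rr$ & $wu$ is unavoidable & $wu$ is linear\\
$\crr$ & $u$ is unavoidable & $u$ is linear and $w$ has a letter not in $u$
\end{tabular}
\end{center}
The theorems cover finite sets of patterns. The first row needs no assumption on $w$. Without the assumption, the lower left entry acquires a Burnside condition on groups, and for the lower right entry we prove necessity only. The table shows that creating terms by need has a price: some patterns succeed only through detours over terms that $\rr$ never creates.

The third contribution concerns depth-first search that tries the case $s\approx t$ first, the order used in~\cite{BS}. We give a semantic condition for its termination. For Horn and equational clause sets, termination under all fair strategies of this kind turns out to hold on strictly more inputs for subterm blocking than for unrestricted blocking with $\crr$.

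Earlier finitely complete calculi include the tableaux of Bry and Torge~\cite{BT} and the geometric resolution of de Nivelle and Meng~\cite{NM}. Schmidt and Tishkovsky~\cite{ST} derive termination of tableaux with unrestricted blocking from the finite model property. All of these may identify a new term with any existing one. For description logics, Motik, Shearer and Horrocks~\cite{MSH} compare the sizes of the structures built with ancestor blocking and with anywhere blocking. Bonacina, Lynch and de Moura~\cite{BLM} decide certain theories using speculative equations $f^j(x)\approx f^k(x)$, controlled by iterative deepening. We know of no earlier classification of restricted blocking on arbitrary clause sets. Our proofs use the pumping argument for tree automata, the theory of avoidable words~\cite{BEM,Zimin}, and local finiteness theorems of Brown~\cite{Brown} and Sapir~\cite{Sapir}.

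Sections~\ref{sec:defs} and~\ref{sec:bumg} fix the terminology and the calculus. Section~\ref{sec:blocking} defines the blocking transformations and gives criteria for finite completeness. The three contributions are in Sections~\ref{sec:subterm}, \ref{sec:patterns} and~\ref{sec:dfs}.

\section{Basic Definitions}\label{sec:defs}

Clauses are written $H_1\lor\dots\lor H_m\gets B_1\land\dots\land B_k$. Clause sets are finite, and models interpret $\approx$ as identity. A \emph{signature} $\Sigma$ is a finite set of function symbols containing a constant $c$. It is \emph{unary} if all arities are at most $1$. Predicate symbols are never restricted.

The set of ground terms is $T$, and $t^A$ is the value of $t$ in an algebra or model~$A$. The \emph{height} of a term is the number of nodes on a longest path, so constants have height $1$. We write $h_n$ for the number of ground terms of height at most $n$, with $h_0=0$. A term is \emph{smaller} than another if it has fewer symbols.

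A \emph{context} is a ground term with one hole, other than the hole alone. Every context is a unique composition of \emph{one-step contexts} $f(t_1,\dots,\Box,\dots,t_n)$. The terms $t_i$ are its \emph{side arguments}.

An \emph{instance} of a word $v$ is obtained by substituting non-empty words for its letters. The word $v$ is \emph{unavoidable} if, over each finite alphabet, all sufficiently long words have an instance of $v$ as a factor. Otherwise it is \emph{avoidable}. For example, $xyx$ is unavoidable and $xx$ is avoidable. Unavoidability is decidable~\cite{BEM,Zimin}. The empty word $\varepsilon$ counts as linear and unavoidable.

A semigroup or group is \emph{locally finite} if its finitely generated subsemigroups are finite. A semigroup is \emph{nil} if it has a zero that is a power of each element. We use the following published results.
\begin{description}
\item[(F1)] For every $n$ there are a finite alphabet $\Gamma$, a morphism $\gamma$ on $\Gamma^*$ mapping all letters to words of one length $r\ge2$, and an infinite word $a_1a_2\cdots$ fixed by $\gamma$, such that no factor of this word is an instance of an avoidable word with at most $n$ distinct letters (\cite{Zimin,BMT}; see \cite[Section~3.2]{Lothaire}).
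\item[(F2)] Let $\varphi$ be a homomorphism from a semigroup $S$ to a finite semigroup. If $\varphi^{-1}(e)$ is locally finite for each idempotent $e$, then $S$ is locally finite~\cite{Brown}.
\item[(F3)] Let a variety of semigroups be defined by finitely many identities and satisfy $x^i=x^j$ for some $i\ne j$. If its groups and its nil semigroups are locally finite, then all its members are (\cite{Sapir}; see \cite[Chapter~3]{SapirBook}).
\item[(F4)] Suppose every element of a semigroup has finitely many distinct powers, and all subgroups are trivial. If there is a least ideal, then it is a rectangular band: it satisfies $xx=x$ and $xyz=xz$. This follows from the structure theory of completely simple semigroups~\cite{CP}.
\end{description}

\section{BUMG Methods}\label{sec:bumg}

We recall the range-restricting transformations from~\cite{BS}. The transformation $\crr$ extends a clause set $M$ by
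\[
\dom(f(x_1,\dots,x_n))\gets\dom(x_1)\land\dots\land\dom(x_n)\qquad(f\in\Sigma).
\]
The transformation $\rr$ instead adds these clauses.
\begin{description}
\item[(R1)] $\dom(t_i)\gets P(s_1,\dots,s_n)$, for each body atom $P(t_1,\dots,t_n)$ of $M$ and each non-variable $t_i$. Here $s_j$ is $t_j$ if $t_j$ is a variable, and a fresh variable otherwise.
\item[(R2)] $\dom(x_i)\gets P(x_1,\dots,x_n)$, for each predicate symbol $P$ other than $\approx$.
\item[(R3)] $\dom(x_i)\gets\dom(f(x_1,\dots,x_n))$, for each $f\in\Sigma$.
\end{description}
As prescribed in~\cite{BS}, $\rr$ writes the head equations of $M$ with a fresh predicate $\myeq$, to which (R2) applies, and adds $x\approx y\gets\myeq(x,y)$. Both transformations add $\dom(c)$. Both finally add $\dom(x)$ to the body of each clause in which $x$ occurs in the head only. Below, $\rho$ stands for either transformation.

Our calculus is ground hyperresolution with splitting, modulo the derived equations. For a set $N$ of ground atoms, let $\equiv_N$ be the congruence on $T$ generated by its equations. An atom \emph{follows} from $N$ if $N$ entails it in logic with equality. A ground clause is \emph{violated} by $N$ if all its body atoms follow from $N$ and none of its head atoms does.

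A \emph{derivation} is an ordered tree of sets of ground atoms with root $\emptyset$. At a node $N$ we select a violated ground instance of a clause, if there is one. The children are the sets $N\cup\{H\}$ for its head atoms $H$, in some order. If the head is empty, the node is \emph{closed}. A \emph{branch} is a maximal path, identified with the union of its nodes. It is \emph{open} if it does not end in a closed node. A finite open branch is a \emph{completion}.

\emph{All derivations are assumed to be fair}, which means that no open branch violates a ground instance of a clause. Selection is otherwise arbitrary. In particular, blocking need not be eager.

For a branch $B$, let $D_B$ be the set of terms $t$ such that $\dom(t)$ follows from $B$. The \emph{size} of $B$ is the number of $\equiv_B$-classes in $D_B$. A transformation $\tau$ is \emph{finitely complete over $\Sigma$} if, for every clause set $M$ over $\Sigma$ with a finite model, every derivation from $\tau(M)$ contains a completion.

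\section{Blocking}\label{sec:blocking}

\subsection{The Transformations}

As in~\cite{BS}, $\rho\circ\sdb$ means that $\rho$ is applied first. Every blocking transformation adds $\bot\gets x\approx y\land x\not\approx y$, where $\not\approx$ is a fresh predicate symbol. \emph{Unrestricted domain blocking} $\udb$ also adds
\[
x\approx y\lor x\not\approx y\gets\dom(x)\land\dom(y).
\]
\emph{Subterm domain blocking} $\sdb$ instead adds, for all $f\in\Sigma$ and argument positions~$i$,
\begin{align*}
\sub(x,x)&\gets\dom(x)\\
\sub(x,f(x_1,\dots,x_n))&\gets\sub(x,x_i)\land\dom(x)\land\dom(f(x_1,\dots,x_n))\\
x\approx y\lor x\not\approx y&\gets\sub(x,y).
\end{align*}
The two predicate variants in~\cite{BS} require both terms to satisfy a unary predicate of~$M$. They are not finitely complete, since they never split on $M=\{R(x,f(x))\}$.

A \emph{pattern} is a pair $\pat wu$ of words with $w\ne\varepsilon$. For a finite non-empty set $\Pi$ of patterns, the \emph{pattern blocking transformation} $\pb$ consists of these steps.
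\begin{description}
\item[(0) Initialization.] Add $\bot\gets x\approx y\land x\not\approx y$.
\item[(1) Common contexts.] Let $r$ range over the numbers of occurrences of letters in the words $wu$. For each $F=f(v_1,\dots,\Box,\dots,v_n)$ with distinct variables $v_i$, add
\begin{align*}
\ctx_r(\bar x;F[x_1],\dots,F[x_r])&\gets\textstyle\bigwedge_j\dom(F[x_j])\\
\ctx_r(\bar x;F[y_1],\dots,F[y_r])&\gets\ctx_r(\bar x;\bar y)\land\textstyle\bigwedge_j\dom(F[y_j]).
\end{align*}
\item[(2) Case analysis.] For each $\pat wu\in\Pi$, write $wu=z_m\cdots z_1$ and $k=|u|$. Add a clause with head $y_k\approx y_m\lor y_k\not\approx y_m$. For each letter of $wu$, occurring at positions $i_1,\dots,i_r$ say, its body contains
\[
\ctx_r(y_{i_1-1},\dots,y_{i_r-1};y_{i_1},\dots,y_{i_r}).
\]
\end{description}
All these clauses are range-restricted.

Each blocking transformation has a \emph{blocking relation} $\beta\subseteq T\times T$. For $\udb$ it is $T\times T$. For $\sdb$ it consists of the pairs $(s,t)$ with $s$ a proper subterm of $t$. For $\pb$ it consists of the pairs
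\[
(\sigma(u)[t],\ \sigma(wu)[t]),
\]
where $\pat wu\in\Pi$, $t\in T$, and $\sigma$ maps letters to contexts and concatenation to composition. Thus $\sdb$ has the blocking relation of the pattern $\pat x\varepsilon$.

\begin{lemma}[Splits]\label{lem:splits}
If a blocking clause splits on $s\approx t$ at a node $N$, then $\dom(t)$ follows from $N$, and $s\equiv_N s'$ and $t\equiv_N t'$ for some $(s',t')\in\beta$.
\end{lemma}
\begin{proof}
For $\udb$ this is immediate. By induction along the branch, if $\ctx_r(\bar s;\bar t)$ follows from $N$, then so does each $\dom(t_j)$, and there is one context $C$ with $t_j\equiv_N C[s_j]$ for all $j$. Likewise, if $\sub(s,t)$ follows from $N$, then so does $\dom(t)$, and either $t\equiv_N s$ or $t\equiv_N C[s]$ for some $C$. A violated blocking instance has $s\not\equiv_N t$. The claim now follows from the bodies of the blocking clauses.
\end{proof}

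\begin{lemma}[Open branches]\label{lem:open}
Let $B$ be an open branch of a derivation from $M$, transformed by $\rho$ and one of $\udb$, $\sdb$, $\pb$.
\begin{enumerate}[(i)]
\item $D_B$ is closed under $\equiv_B$ and subterms, and contains the arguments of all atoms of $B$. For $\crr$ it equals $T$.
\item If $(s,t)\in\beta$ and $s,t\in D_B$, then $s\approx t$ or $s\not\approx t$ follows from $B$.
\item $M$ has a model with universe $D_B/{\equiv_B}$ in which each $t\in D_B$ denotes its class.
\item $B$ is finite iff its size is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\crr$ this is immediate from fairness. For $\rr$ use (R2) and (R3), and for the atoms added by blocking use Lemma~\ref{lem:splits} and its proof.

(ii) All subterms of $t$ lie in $D_B$. By fairness and induction on contexts, the required $\sub$ or $\ctx_r$ atoms follow from $B$. Hence so does a head atom of the blocking instance.

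(iii) Let $I$ be the structure on $T/{\equiv_B}$ given by the atoms that follow from $B$. By fairness it satisfies $\rho(M)$, which settles the case of $\crr$. For $\rr$ we follow the proof of \cite[Proposition~1]{BS}. Let $J$ be the restriction of $I$ to $D=D_B/{\equiv_B}$, with function values outside $D$ replaced by the class of $c$. Fix a valuation in $D$. By (R3), a term whose $I$-value lies in $D$ has the same value in $J$.

Suppose the body of a clause of $M$ holds in $J$. The $J$-values of the arguments of a body atom satisfy the bodies of its (R1) clauses in $I$. So the $I$-values of these arguments lie in $D$, and the body holds in $I$. Then some head atom holds in $I$. By (R2) its arguments have values in $D$, so it holds in $J$.

(iv) A finite branch has finitely many $\dom$ atoms, and thus finite size. Conversely, let every class in $D_B$ have a member with at most $\ell$ symbols. Each of the finitely many terms of height $\ell+1$ in $D_B$ is congruent to a smaller term. These congruences already hold at some node $N$ of $B$. By (i) and repeated replacement of subterms, every term in $D_B$ is $\equiv_N$-congruent to one of height at most $\ell$. Modulo $\equiv_N$ there are therefore finitely many atoms with arguments in $D_B$, and each step after $N$ adds a new one.
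\end{proof}

\subsection{Criteria for Finite Completeness}

A model $A$ of $M$ expands to a model of the transformed set. Read $\myeq$ as equality and $\not\approx$ as inequality, and let $\dom$, $\sub$ and $\ctx_r$ hold everywhere. A node or branch is \emph{true in $A$} if all its atoms hold in this expansion. By always choosing a true child we see that
\begin{equation}\label{eq:follow}
\text{every node true in $A$ lies on an open branch true in $A$.}
\end{equation}
Call a transformation \emph{convergent over $\Sigma$} if, for every $M$ over $\Sigma$, every branch that is true in a finite model of $M$ is finite. By~\eqref{eq:follow}, convergence implies finite completeness.

For an algebra $A$ let $\beta_A=\{(s,t)\in\beta\mid s^A=t^A\}$, and let $\theta_A$ be the congruence on $T$ generated by $\beta_A$. A term is \emph{$A$-reduced} if it has no subterm $t$ such that $(s,t)\in\beta_A$ for a proper subterm $s$ of $t$.

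\begin{lemma}[Reduced terms]\label{lem:reduced}
Let the branch $B$ be true in $A$. Then $s\equiv_B t$ for all $(s,t)\in\beta_A$ with $s,t\in D_B$, and every class in $D_B$ contains an $A$-reduced term. Hence, if each finite $A$ has only finitely many $A$-reduced terms, the transformation is convergent.
\end{lemma}
\begin{proof}
The atom $s\not\approx t$ is false in $A$, so Lemma~\ref{lem:open}(ii) gives $s\equiv_B t$. By Lemma~\ref{lem:open}(i), a smallest member of a class is therefore $A$-reduced. Now apply Lemma~\ref{lem:open}(iv).
\end{proof}

For a finite algebra $A$, let $M_A$ consist of the Horn clauses
\begin{align*}
P_{f^A(a_1,\dots,a_n)}(f(x_1,\dots,x_n))&\gets P_{a_1}(x_1)\land\dots\land P_{a_n}(x_n)\\
\bot&\gets P_a(x)\land P_b(x)\qquad(a\ne b),
\end{align*}
where $f$ ranges over $\Sigma$ and the subscripts over $A$. It has a model with universe $A$.

\begin{proposition}[Criterion for $\crr$]\label{prop:crr}
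Let $\tau$ be $\crr$ followed by one of $\udb$, $\sdb$, $\pb$. Every open branch $B$ of a derivation from $\tau(M_A)$ satisfies ${\equiv_B}\subseteq\theta_A$. Moreover, the following are equivalent over any signature $\Sigma$.
\begin{enumerate}[(i)]
\item $\tau$ is finitely complete.
\item $\theta_A$ has finite index for every finite $\Sigma$-algebra $A$.
\item $\tau$ is convergent.
\end{enumerate}
\end{proposition}
\begin{proof}
The set $M_A$ entails $P_{t^A}(t)$ for all $t\in T$. By Lemma~\ref{lem:open}(iii), $s\equiv_B t$ therefore implies $s^A=t^A$. Each equation on $B$ comes from a blocking split at some node $N$. The pair $(s',t')$ given by Lemma~\ref{lem:splits} satisfies $s'\equiv_B t'$, so it lies in $\beta_A$. Inductively ${\equiv_N}\subseteq\theta_A$, so the new equation also lies in $\theta_A$.

This proves the first claim, and with it that (i) implies (ii). If a branch $B$ is true in $A$, then $\theta_A\subseteq{\equiv_B}$ by Lemma~\ref{lem:reduced}, because $D_B=T$. So (ii) implies (iii) by Lemma~\ref{lem:open}(iv). We have already seen that (iii) implies (i).
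\end{proof}

\section{Subterm Domain Blocking}\label{sec:subterm}

By Lemma~\ref{lem:reduced}, unrestricted domain blocking is convergent, and an $n$-element model guarantees a completion of size at most $n$. Here is the counterpart for subterms.

\begin{theorem}[Completeness and cost of subterm blocking]\label{thm:sdb}
The transformations $\crr\circ\sdb$ and $\rr\circ\sdb$ are convergent, and hence finitely complete, over every signature. Let $\Sigma$ contain a non-constant symbol, and for $n\ge1$ put
\[
b_n=\begin{cases}h_{n-1}+1&\text{if $\rho=\crr$ and $\Sigma$ is not unary,}\\ h_n&\text{otherwise.}\end{cases}
\]
\begin{enumerate}[(i)]
\item If $M$ has an $n$-element model, every derivation from $(\rho\circ\sdb)(M)$ has a completion of size at most $b_n$.
\item For some equality-free Horn set $M$ over $\Sigma$ with an $n$-element model, no completion has size less than $b_n$.
\end{enumerate}
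\end{theorem}
\begin{proof}
Let $A$ have $n$ elements. The subterms along a path of an $A$-reduced term have distinct values, so its height is at most $n$. Lemma~\ref{lem:reduced} gives convergence and the bound $h_n$.

For the remaining case of (i), let $\rho=\crr$, let $f$ have arity at least $2$, and let $B$ be true in $A$. Let $K$ be the set of $a\in A$ such that every ground term is a subterm of some term with value $a$. Using $f$, form one term containing a representative of every value taken by ground terms. Any term can replace the representative of its own value, so the value of this term is in $K$. Thus $k=|K|\ge1$. Also, if a term has its value in $K$, so does each of its superterms.

Suppose $s^A=t^A=a\in K$. Then $f(s,t,\dots,t)$ is a subterm of a term $t'$ with value~$a$, whence $s\equiv_B t'\equiv_B t$. So there are $k$ classes with values in $K$. An $A$-reduced term with value outside $K$ has no subterm with value in $K$, and hence has height at most $n-k$. Since $h_j$ is strictly increasing, the size of $B$ is at most $h_{n-k}+k\le h_{n-1}+1$.

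(ii) For $\crr$ take $M_A$, where $A=\{1,\dots,n\}$, constants denote $1$, and
\[
f^A(i_1,\dots,i_r)=\min(n,1+\max(i_1,\dots,i_r)).
\]
Both terms of any pair in $\beta_A$ have height at least $n$. So every term of smaller height is alone in its $\theta_A$-class, and there are at least $h_{n-1}+1$ classes. If $\Sigma$ is unary, replacing one term of such a pair by the other also preserves the unique subterm of height $n$. Then there are at least $h_n$ classes. Apply Proposition~\ref{prop:crr}.

For $\rr$, delete from this $M_A$ the definite clauses with $P_n$ in the body. The remaining clauses derive $P_i(t)$ for each term $t$ of height $i\le n$. Until an equation is added, $\dom$ is derived only for these terms. By Lemma~\ref{lem:splits}, a first equation would identify two of them with different heights, which is impossible on an open branch. So an open branch has no equations, and its size is $h_n$.
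\end{proof}

For non-unary signatures $h_n$ is doubly exponential in $n$. With one constant and one binary symbol, $h_{n+1}=h_n^2+1$, which gives $1,2,5,26,677,458\,330,\dots$

The cost vanishes on many algebraic problems. Suppose $A$ satisfies $p(x,x)\approx x$ for a term $p(x,y)$ containing both variables, as groups, rings and lattices do. Under $\crr\circ\sdb$, a branch $B$ true in $A$ then has $s\equiv_B p(s,t)\equiv_B t$ whenever $s^A=t^A$. Its size is at most $|A|$.

\section{Pattern Blocking}\label{sec:patterns}

In this section `some $u$', `some $w$' and `some $wu$' refer to the patterns $\pat wu\in\Pi$. Two families of terms serve as counterexamples.

The \emph{full trees} are $d_0=c$ and $d_{i+1}=f(d_i,d_i)$. The one-step contexts along a path of $d_i$ are pairwise distinct, because their side arguments have different heights. Consequently,
\begin{equation}\label{eq:full}
\text{no $d_i$ has a subterm $\sigma(v)[t]$ with $v$ non-linear.}
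\end{equation}
Next apply (F1), with $n$ the number of letters in $\Pi$, and regard $\Gamma$ as a set of unary function symbols. Put $e_0=c$ and $e_i=a_i(e_{i-1})$. The reversal of an avoidable word is avoidable. So, for words $v$ in the letters of $\Pi$,
\begin{equation}\label{eq:avoid}
\text{no $e_i$ has a subterm $\sigma(v)[t]$ with $v$ avoidable.}
\end{equation}

\subsection{By-Need Range Restriction}

\begin{theorem}[Patterns with $\rr$]\label{thm:rr}
The transformation $\rr\circ\pb$ is finitely complete
\begin{enumerate}[(i)]
\item over all signatures iff some $wu$ is linear;
\item over all unary signatures iff some $wu$ is unavoidable.
\end{enumerate}
In these cases it is convergent over the same signatures.
\end{theorem}
\begin{proof}
For sufficiency we fix a finite algebra $A$, bound the height of $A$-reduced terms, and apply Lemma~\ref{lem:reduced}. Label each node of a term by the value of its subterm.

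Let $wu$ be linear of length $m$. A path with more than $m|A|$ nodes has $m+1$ nodes with the same label. Assign the $m$ contexts between them to the letters of $wu$. This exhibits a pair in $\beta_A$, so the term is not reduced.

Let $wu$ be unavoidable and the signature unary. We show by induction on $k$ that there is a number $L_k$ such that, in a reduced term, every stretch of consecutive nodes with at most $k$ distinct labels has fewer than $L_k$ nodes. Take $L_0=1$. For $k>0$, consider such a stretch and a label $q$ in it. Its parts without $q$ have fewer than $L_{k-1}$ nodes. The contexts between successive occurrences of $q$ thus belong to the finite set of contexts of length at most $L_{k-1}$. Read from the outside in, they form a word over this set. An instance of $wu$ in that word would exhibit a pair in $\beta_A$, with both values equal to $q$. So the word has bounded length, and therefore so has the stretch. The case $k=|A|$ bounds the height.

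For necessity we give a set $M$ of range-restricted, equality-free definite clauses whose body atoms have only variables as arguments. Such a set has a one-element model and gives rise to no (R1) clauses.

If no $wu$ is linear, take $P(c)$ and $P(f(x,x))\gets P(x)$. Without equations, $\rr(M)$ derives $\dom$ for exactly the full trees. By Lemma~\ref{lem:splits} and~\eqref{eq:full}, there can be no first blocking split. The only branch is therefore open and of infinite size.

If every $wu$ is avoidable, take the facts $\img(c,c)$ and $\step_{a_1}(c,a_1(c))$. For each $a\in\Gamma$ with $\gamma(a)=g_1\cdots g_r$, let $s_0$ be the variable $y$, let $s_j=g_j(s_{j-1})$, and add
\begin{align*}
\step_{g_j}(s_{j-1},s_j)&\gets\img(x,y)\land\step_a(x,x')\qquad(1\le j\le r)\\
\img(x',s_r)&\gets\img(x,y)\land\step_a(x,x').
\end{align*}
We have $\gamma(a_{i+1})=a_{ri+1}\cdots a_{ri+r}$ and $r\ge2$. By induction, the atoms derived from these clauses are exactly $\step_{a_{i+1}}(e_i,e_{i+1})$ and $\img(e_i,e_{ri})$ for $i\ge0$. So the domain terms are the $e_i$. By~\eqref{eq:avoid} there is again no split, and the only branch has infinite size.
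\end{proof}

\subsection{Classical Range Restriction}

With $\crr$ all terms are available, so an equation can also be used to enlarge a term before it is reduced. This makes more patterns succeed.

A \emph{$\Pi$-group} is a group satisfying the law $w=1$ for every $\pat wu\in\Pi$. Call $\Pi$ \emph{coprime} if the numbers of occurrences of each letter in each $w$, taken together, have greatest common divisor $1$. This holds, for example, if some letter occurs exactly once in some $w$. If $\Pi$ is coprime, every $\Pi$-group is trivial, as one sees by substituting $1$ for all letters but one.

\begin{theorem}[Patterns with $\crr$]\label{thm:crr}\
\begin{enumerate}[(i)]
\item $\crr\circ\pb$ is finitely complete over all unary signatures iff some $u$ is unavoidable and every finitely generated $\Pi$-group is finite.
\item If $\crr\circ\pb$ is finitely complete over all signatures, then some $u$ is linear, and for some $\pat wu\in\Pi$ the word $w$ has a letter not in $u$. For coprime $\Pi$ the converse holds.
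\end{enumerate}
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:crr} throughout. For necessity, let $A$ be the one-element algebra, so that $\theta_A$ is generated by all of $\beta$. We show that $\theta_A$ has infinite index whenever one of the conditions fails.

\emph{Necessity in (i).} Both terms of a pair in $\beta$ have a subterm of the form $\sigma(u)[t]$. If every $u$ is avoidable, then by~\eqref{eq:avoid} each $e_i$ is alone in its class.

Next let $G$ be an infinite, finitely generated $\Pi$-group. It has finite exponent, so its generators also generate it as a monoid. Interpret $c$ as $1$, and take one unary symbol for left multiplication by each generator. The two terms of any pair in $\beta$ have the same value in $G$, and every element of $G$ is the value of a term. Hence $\theta_A$ has infinite index.

\emph{Necessity in (ii).} If no $u$ is linear, then by~\eqref{eq:full} each full tree is alone in its class.

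Now suppose that in each pattern all letters of $w$ occur in $u$. We use an operation modelled on the directoids of Je\v{z}ek and Quackenbush~\cite{JQ}. Take constants $c,c'$ and a binary symbol $f$. Let $Q$ be the algebra on $T$ in which the constants denote themselves and
\[
f^Q(s,t)=\begin{cases}s&\text{if $t$ is a subterm of $s$,}\\ t&\text{if $s$ is a proper subterm of $t$,}\\ f(s,t)&\text{otherwise.}\end{cases}
\]
Both $s$ and $t$ are subterms of $f^Q(s,t)$. Therefore the $Q$-value of $\sigma(u)[t]$ has as subterms the $Q$-values of all side arguments of $\sigma(u)$. These include the values of all side arguments of $\sigma(w)$. Each one-step context of $\sigma(w)$ thus leaves the value of $\sigma(u)[t]$ unchanged. So the two terms of any pair in $\beta$ have the same $Q$-value.

On the other hand, put $p_0=c$, $q_0=c'$, $p_{i+1}=f(p_i,q_i)$ and $q_{i+1}=f(q_i,p_i)$. The terms $p_i$ and $q_i$ are distinct and of equal height, so neither is a subterm of the other. By induction $p_i^Q=p_i$ and $q_i^Q=q_i$. Hence the $p_i$ lie in distinct $\theta_A$-classes.

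\emph{Preparation for sufficiency.} Replace each pattern $\pat w\varepsilon$ by $\pat wz$, with $z$ a new letter. This can only shrink $\beta$, and it preserves the hypotheses. Let $\mathcal V$ be the variety of semigroups defined by the identities $u=wu$. It satisfies $x^{|u|}=x^{|wu|}$, and its groups are $\Pi$-groups. Fix a finite algebra $A$.

\emph{Sufficiency in (i).} Let $u$ be unavoidable. Since $\mathcal V$ satisfies $u=w^ju$ for all $j$, every value of $u$ in a nil member of $\mathcal V$ is zero. All sufficiently long products of elements from a finite set are then zero. So the nil members of $\mathcal V$ are locally finite. By the hypothesis on groups and (F3), all members of $\mathcal V$ are locally finite.

Let $\Delta$ be the set of unary symbols, which we may assume non-empty. The contexts form the free semigroup $\Delta^+$. Let $\varphi$ send a context to the map it induces on $A$. Let $\sim$ be the congruence on $\Delta^+$ generated by the pairs $(\sigma(u),\sigma(wu))$ for which $\pat wu\in\Pi$ and $\sigma$ maps all letters into $\varphi^{-1}(e)$, for a single idempotent $e$.

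Both contexts of such a pair induce $e$, so $\varphi$ factors through $S=\Delta^+/{\sim}$. By construction, the inverse image in $S$ of each idempotent in the range of $\varphi$ belongs to~$\mathcal V$. By (F2), $S$ is locally finite. Being finitely generated, it is finite.

For each generating pair and every term $t$ we have $(\sigma(u)[t],\sigma(wu)[t])\in\beta_A$. Hence $C\sim C'$ implies $C[t]\mathrel{\theta_A}C'[t]$ for all $t$. Every term is a constant or a context applied to a constant. So $\theta_A$ has at most $|S|+1$ classes for each constant.

\emph{Sufficiency in (ii).} Let $q\in A$ be the value of some ground term. The contexts that map $q$ to $q$ in $A$ act on the $\theta_A$-classes of the terms with value $q$. If there are such contexts, let $S_q$ be the semigroup of maps they induce. By the definition of $\beta_A$, we have $S_q\in\mathcal V$. This semigroup is not given by finitely many generators, so we argue directly.

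Take a pattern $\pat{w'}{u'}$ in which $w'$ has a letter $z$ not in $u'$. In the identity $u'=w'u'$ we may give $z$ any value without changing the value of $u'$. So every value of $u'$ lies in every ideal of $S_q$. Thus $S_q$ has a least ideal $K$, and $K$ contains $g^{|u'|}$ for all $g\in S_q$. Since $\Pi$ is coprime, all subgroups of $S_q$ are trivial. By (F4), $K$ is a rectangular band.

Take a pattern $\pat wu$ with $u$ linear, of length $m$. Any product $a$ of $m$ elements of $S_q$ is a value of $u$. Hence $a=ga$ for some $g$, and so $a=g^{|u'|}a\in K$. For two such products $a,b$ and any $y\in S_q$, we have $ay\in K$ and therefore
\begin{equation}\label{eq:cut}
ayb=a(ay)b=ab.
\end{equation}

A term of height greater than $(2m+1)|A|$ has a path on which $2m+2$ subterms share a value $q$. It thus has a subterm
\[
C_1\cdots C_m\,C\,C'_1\cdots C'_m[t],
\]
where $t^A=q$ and each displayed context maps $q$ to $q$. By~\eqref{eq:cut}, deleting $C$ gives a smaller term in the same $\theta_A$-class. So the smallest members of the classes have bounded height, and $\theta_A$ has finite index.
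\end{proof}

\subsection{Comparison on Examples}

Table~\ref{tab} applies the two theorems to some natural loop checks.

\begin{table}[ht]
\caption{Finite completeness of some patterns}\label{tab}
\centering
\begin{tabular}{llcccc}
 & & \multicolumn{2}{c}{unary signatures}&\multicolumn{2}{c}{all signatures}\\
Equation tried & Pattern & $\rr$&$\crr$&$\rr$&$\crr$\\ \hline\hline
$t\approx C[t]$ & $\pat x\varepsilon$ & yes&yes&yes&yes\\
$C[t]\approx CDC[t]$ & $\pat{xy}x$ & yes&yes&no&yes\\
$CDC[t]\approx ECDC[t]$ & $\pat z{xyx}$ & yes&yes&no&no\\
$C[t]\approx CC[t]$ & $\pat xx$ & no&yes&no&no\\
$CC[t]\approx CCC[t]$ & $\pat x{xx}$ & no&no&no&no
\end{tabular}
\end{table}

The fourth row is the borderline case. Over three unary symbols, infinitely many terms contain no square $CC$, and no instance of $C[t]\approx CC[t]$ shortens them. They are nevertheless merged, by way of larger terms. For the one-element algebra this follows from the theorem of Green and Rees that finitely generated idempotent semigroups are finite~\cite{GR}. By-need range restriction removes the detours, and the algebra $Q$ shows that they do not suffice once a binary symbol is present.

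For the equations $t\approx C^p[t]$, Theorem~\ref{thm:crr}(i) says that finite completeness over all unary signatures is \emph{equivalent} to the finiteness of all finitely generated groups of exponent dividing $p$. It therefore holds for $p=2,3,4,6$ and fails for all odd $p\ge665$ (see~\cite{Adian}).

\section{Termination of Depth-First Search}\label{sec:dfs}

Finite completeness guarantees that breadth-first search finds a completion. Depth-first search may instead follow an infinite branch. Call a derivation \emph{equality-first} if at each blocking split the child with $s\approx t$ comes first. The search visits children in order and stops at the first completion. By K\"onig's lemma, it terminates iff there is no open branch or the leftmost open branch is finite. By~\eqref{eq:follow} and Lemma~\ref{lem:open}(iii), an open branch exists iff $M$ is satisfiable.

A \emph{choice atom} is a ground equation, or a ground atom whose predicate symbol occurs in the head of a non-Horn clause of $M$. Call $M$ \emph{trap-free} if, for every finite or infinite set $E$ of choice atoms, $M\cup E$ is unsatisfiable or has a finite model. Call $M$ \emph{equational} if $\approx$ is its only predicate symbol. For Horn and for equational sets, all choice atoms are equations.

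The point of trying equations first is that the disequations on the leftmost open branch impose no constraints of their own.

\begin{lemma}[The leftmost open branch]\label{lem:left}
Let $B$ be the leftmost open branch of an equality-first derivation. If a model $A$ of $M$ satisfies the choice atoms of $B$, then $B$ is true in $A$.
\end{lemma}
\begin{proof}
Use induction along $B$. An atom added by a definite clause is true because the earlier atoms are. An atom $\myeq(s,t)$ is true because, by fairness, $s\approx t$ follows from the equations of $B$. Every other atom is a choice atom, or an atom $s\not\approx t$ added by a blocking split at a node $N$. In the latter case no open branch passes through $N\cup\{s\approx t\}$. Since $N$ is true in $A$, \eqref{eq:follow} gives $s^A\ne t^A$.
\end{proof}

\begin{theorem}[Depth-first termination]\label{thm:dfs}\
\begin{enumerate}[(i)]
\item Let $M$ be trap-free and let $\tau$ be convergent over its signature. Then depth-first search terminates on every equality-first derivation from $\tau(M)$.
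\item Let $M$ be Horn or equational. If depth-first search terminates on every equality-first derivation from $(\crr\circ\udb)(M)$, then $M$ is trap-free.
\item There is an equational Horn set $M$ that is not trap-free, although depth-first search terminates on every equality-first derivation from $(\rho\circ\sdb)(M)$.
\end{enumerate}
\end{theorem}
Part (i) applies to $\udb$, to $\sdb$, and to all the positive cases of Theorems~\ref{thm:rr} and~\ref{thm:crr}.
\begin{proof}
(i) Suppose there is a leftmost open branch $B$. Its choice atoms have arguments in $D_B$, so they hold in the model constructed in Lemma~\ref{lem:open}(iii). As $M$ is trap-free, they hold in a finite model of $M$. By Lemma~\ref{lem:left} and convergence, $B$ is finite.

(ii) Suppose $E$ is a set of ground equations such that $M\cup E$ is satisfiable but has no finite model. As in Birkhoff's subdirect representation argument, we use compactness and Zorn's lemma to enlarge $E$ to a maximal set of ground equations consistent with $M$. Let $I$ be a model of $M\cup E$. The ground equations true in $I$ are exactly those in $E$. For each equation $s\approx t$ outside $E$, choose a finite $E_{s,t}\subseteq E$ such that $M\cup E_{s,t}\cup\{s\approx t\}$ is unsatisfiable.

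We construct a branch $B$ true in $I$. List the ground instances of the clauses so that each appears infinitely often. Treat them in turn, skipping those not currently violated. For a non-blocking instance, put a child true in $I$ first and continue there. For a blocking instance whose equation is in $E$, continue in the first child.

For a blocking instance whose equation $s\approx t$ is outside $E$, first make all equations of $E_{s,t}$ follow from the branch. To do so, derive $\dom$ for the two sides of each missing equation, split on it, and take the first child. This takes finitely many steps. If the original instance is still violated, split on it and take the second child.

Complete all subtrees off $B$ in any fair, equality-first way. The result is a fair derivation. By Lemma~\ref{lem:open}(iii) and the choice of $E_{s,t}$, no skipped first child lies on an open branch. So $B$ is the leftmost open branch. By Lemma~\ref{lem:reduced}, all of $E$ follows from $B$. The model of Lemma~\ref{lem:open}(iii) thus satisfies $M\cup E$ and is infinite. Hence $B$ is infinite.

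(iii) Over constants $a,b$ and a unary symbol $f$, let $M$ consist of
\[
x\approx y\gets a\approx b\land f(x)\approx f(y),\qquad\qquad
\bot\gets a\approx b\land f(x)\approx a.
\]
Together with $a\approx b$, these clauses say that $f$ is injective and misses $a$. This is satisfiable only in infinite models, so $M$ is not trap-free.

Under $\sdb$, every equation on a branch relates terms containing the same constant. Indeed, as long as this holds, $a\approx b$ does not follow and the clauses of $M$ do not fire, while blocking splits preserve the property by Lemma~\ref{lem:splits}. All these equations hold in the two-element model of $M$ in which $a\ne b$ and $f$ is the identity. By Lemma~\ref{lem:left} and Theorem~\ref{thm:sdb}, the leftmost open branch is finite.
\end{proof}

Thus, among Horn or equational sets, $\rho\circ\sdb$ terminates under all fair equality-first strategies on strictly more inputs than $\crr\circ\udb$ does.

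Recall that an algebra is \emph{residually finite} if any two distinct elements are separated by a homomorphism to a finite algebra.

\begin{corollary}
Let $M_0$ be a finite set of identities whose finitely generated models are all residually finite. Then fair equality-first depth-first search with $\rho\circ\sdb$ or $\rho\circ\udb$ decides satisfiability of $M_0\cup G$, for finite sets $G$ of ground equational clauses over the signature of $M_0$ and additional constants. In the satisfiable case it returns a finite model.
\end{corollary}
\begin{proof}
Let $E$ be a set of ground equations such that $M_0\cup G\cup E$ has a model. The values of the ground terms form a finitely generated submodel. It has a finite quotient that keeps apart the finitely many distinct values of terms in $G$. This quotient satisfies $M_0$, $E$ and $G$. So $M_0\cup G$ is trap-free.
\end{proof}

The corollary covers commutative semigroups~\cite{Malcev}, commutative rings~\cite{OR} and metabelian groups~\cite{Hall}. Decidability in these cases is classical: following McKinsey~\cite{McK}, one enumerates proofs and finite models in parallel. The corollary shows that a single depth-first BUMG search suffices, with no bound on the domain size or on the number of speculative equations.

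\section{Conclusions}

Blocking on subterms keeps finite completeness on all clause sets. It can cost a doubly exponential increase in model size, but on Horn and equational inputs it widens the guarantee of depth-first termination. How much further blocking can be narrowed depends on the range-restricting transformation. With $\rr$, the larger term of a pattern must be impossible to avoid. With $\crr$, avoidability matters only for the smaller term, and the remaining obstacles are algebraic.

One case is left open. It concerns $\crr$ over all signatures, for non-coprime sets $\Pi$ that meet the necessary conditions of both parts of Theorem~\ref{thm:crr}. The equations $t\approx C^4[t]$ are an example. We have also made no experiments, so the practical value of pattern blocking remains to be tested.

\begin{thebibliography}{99}\small
\bibitem{Adian} S.~I. Adian. \emph{The Burnside Problem and Identities in Groups}. Springer, 1979.
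\bibitem{BMT} K.~A. Baker, G.~F. McNulty and W.~Taylor. Growth problems for avoidable words. \emph{Theoret. Comput. Sci.} 69:319--345, 1989.
\bibitem{BS} P.~Baumgartner and R.~A. Schmidt. Blocking and other enhancements for bottom-up model generation methods. arXiv:1611.09014, 2016.
\bibitem{BEM} D.~R. Bean, A.~Ehrenfeucht and G.~F. McNulty. Avoidable patterns in strings of symbols. \emph{Pacific J. Math.} 85:261--294, 1979.
\bibitem{BLM} M.~P. Bonacina, C.~Lynch and L.~de Moura. On deciding satisfiability by theorem proving with speculative inferences. \emph{J. Automated Reasoning} 47:161--189, 2011.
\bibitem{Brown} T.~C. Brown. An interesting combinatorial method in the theory of locally finite semigroups. \emph{Pacific J. Math.} 36:285--289, 1971.
\bibitem{BT} F.~Bry and S.~Torge. A deduction method complete for refutation and finite satisfiability. In \emph{Proc. JELIA}. Springer, 1998.
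\bibitem{CP} A.~H. Clifford and G.~B. Preston. \emph{The Algebraic Theory of Semigroups}, Vol.~I. AMS, 1961.
\bibitem{GR} J.~A. Green and D.~Rees. On semi-groups in which $x^r=x$. \emph{Proc. Cambridge Philos. Soc.} 48:35--40, 1952.
\bibitem{Hall} P.~Hall. On the finiteness of certain soluble groups. \emph{Proc. London Math. Soc.} (3) 9:595--622, 1959.
\bibitem{JQ} J.~Je\v{z}ek and R.~Quackenbush. Directoids: algebraic models of up-directed sets. \emph{Algebra Universalis} 27:49--69, 1990.
\bibitem{Lothaire} M.~Lothaire. \emph{Algebraic Combinatorics on Words}. Cambridge University Press, 2002.
\bibitem{Malcev} A.~I. Mal'cev. On homomorphisms onto finite groups. \emph{Uch. Zap. Ivanov. Gos. Ped. Inst.} 18:49--60, 1958.
\bibitem{McK} J.~C.~C. McKinsey. The decision problem for some classes of sentences without quantifiers. \emph{J. Symbolic Logic} 8:61--76, 1943.
\bibitem{MSH} B.~Motik, R.~Shearer and I.~Horrocks. Hypertableau reasoning for description logics. \emph{J. Artificial Intelligence Research} 36:165--228, 2009.
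\bibitem{NM} H.~de Nivelle and J.~Meng. Geometric resolution: a proof procedure based on finite model search. In \emph{Proc. IJCAR}. Springer, 2006.
\bibitem{OR} M.~Orzech and L.~Ribes. Residual finiteness and the Hopf property in rings. \emph{J. Algebra} 15:81--88, 1970.
\bibitem{Sapir} M.~V. Sapir. Problems of Burnside type and the finite basis property in varieties of semigroups. \emph{Math. USSR-Izv.} 30:295--314, 1988.
\bibitem{SapirBook} M.~V. Sapir. \emph{Combinatorial Algebra: Syntax and Semantics}. Springer, 2014.
\bibitem{ST} R.~A. Schmidt and D.~Tishkovsky. Using tableau to decide description logics with full role negation and identity. \emph{ACM Trans. Comput. Logic} 15(1), 2014.
\bibitem{Zimin} A.~I. Zimin. Blocking sets of terms. \emph{Math. USSR-Sb.} 47:353--364, 1984.
\end{thebibliography}

\end{document}
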